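# Linear-size efficiency tests for stochastic dominance of every order

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an exact test of whether a portfolio of $n$ assets is efficient under $N$-th order stochastic dominance on $T$ scenarios. The test returns a dominating portfolio whenever one exists, and has size $O(T+n)$ for every fixed $N\ge3$. For $N=3$ it is a linear program with one small parameter, which is explicit for rational data. For $N\ge4$ it is a semidefinite program with blocks of order at most $\lfloor N/2\rfloor$. We also prove two lower bounds for programs in which the assets enter only through the portfolio return. First, if the benchmark takes at least $N$ values, no bounded number of smaller blocks suffices. Second, a linear program that always returns an *efficient* portfolio needs $\Omega(T\log T)$ inequalities, which is sharp for $N=2$ and equiprobable scenarios.

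**Keywords** Stochastic dominance · Portfolio efficiency · Linear programming · Semidefinite programming

## 1 Introduction

Stochastic dominance ranks random returns by the unanimous preference of a class of investors. Let $\mathcal U_N$ be the class of $N$ times differentiable functions $u:\mathbb R\to\mathbb R$ with $(-1)^{k-1}u^{(k)}\ge0$ for $k=1,\dots,N$. A random variable (r.v.) $X$ dominates $Y$ by $N$-th order stochastic dominance (NSD), written $X\succ_N Y$, if $Eu(X)\ge Eu(Y)$ for all $u\in\mathcal U_N$, strictly for at least one. The second order (SSD) corresponds to risk aversion, the third adds prudence, and the fourth adds temperance. A member $Y$ of a set $\mathcal V$ of portfolio returns is NSD-efficient if no member of $\mathcal V$ dominates it. The holder of $Y$ would like to know whether it is efficient and, if it is not, what to buy instead.

For SSD with $T$ scenarios and $n$ assets, Post [16, 17] treated both questions by linear programs of size $O(T+n)$ when $Y$ has no ties. Grechuk [11] removed this restriction, using $T+n$ variables and at most $2T+1$ constraints. Programs of size quadratic in $T$ can deliver a dominating portfolio that is itself efficient [12, 14].

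Less is known for $N\ge3$. The linear programs of Post and Kopa [18] look for a piecewise polynomial utility function that makes $Y$ optimal, and do not produce a dominating portfolio; see also Fang and Post [6]. In [19], third-order dominating portfolios are constructed by quadratically constrained programming from a sufficient condition for dominance. Lakshmanan, Pichler and Kopa [13] reduce dominance of any order to finitely many test points. These points depend on the unknown portfolio, and the resulting nonlinear system is solved by Newton's method.

Two questions were left open in [11, Section 3]. Is there a linear programming NSD-efficiency test that identifies a dominating portfolio? Can a linear program of size $O(T+n)$ return an SSD-dominating portfolio that is also efficient?

Our main result extends the test of [11] to all orders, with arbitrary probabilities and ties, and keeps its linear size. For every $N\ge3$, one semidefinite program with at most $4T$ small blocks decides efficiency and yields a dominating portfolio (Theorem 1). For $N=3$, a linear program with the same size bounds as in [11] does so, once a parameter $\delta$ is small enough (Theorem 2). As in [11, 17], we find a direction and take a short step along it. The new difficulty is that, for $N\ge3$, the directions which lead to dominance need not form a closed cone, even after the origin is added. Weak first-order inequalities can therefore give the wrong answer.

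We then consider programs in which the assets enter only through the constraint $X\in\mathcal V$, as they do in [11] and here. Within this class, our block order $\lfloor N/2\rfloor$ is optimal for $N\ge4$ when $Y$ takes at least $N$ values. In particular, linear programs of size bounded in terms of $T$ and $n$ exist in general only for $N\le3$ (Theorem 3). Within the same class, the answer to the second question is negative (Theorem 4).

## 2 The NSD-efficiency test

Let scenario $i\in\{1,\dots,T\}$ have probability $p_i>0$, and identify an r.v. $X$ with the vector $(X_1,\dots,X_T)$. Given asset returns $r_j=(r_{1j},\dots,r_{Tj})$, put
$$
\mathcal V=\Big\{\sum_{j=1}^n x_jr_j\ \Big|\ \sum_{j=1}^n x_j=1,\ x\ge0\Big\}.
$$
Fix $Y\in\mathcal V$ with distinct values $\theta_1<\dots<\theta_K$. Let $I_k=[\theta_k,\theta_{k+1}]$ for $k<K$, and $I_K=[\theta_K,\infty)$.

Throughout this section $N\ge3$, $d=N-2$ and $t_+=\max(t,0)$. We use the standard fact (see [8, 20]) that $X\succ_N Y$ if and only if
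$$
E(\eta-X)_+^{d+1}\le E(\eta-Y)_+^{d+1},\qquad \eta\in\mathbb R, \tag{1}
$$
with strict inequality for some $\eta$.

For an r.v. $U$ define
$$
g_U(\eta)=E\big[(\eta-Y)_+^{d}\,U\big],\qquad w(\eta)=(1+\eta-\theta_1)^{d-1}.
$$
On each $I_k$, the function $g_U$ is a polynomial of degree at most $d$ whose coefficients are linear in $U$.

For $U\ne0$, let $\theta_a=\min\{Y_i\mid U_i\ne0\}$. We call $U$ *improving* if

- (i) $U_i\ge0$ whenever $Y_i=\theta_a$, and
- (ii) either $a=K$, or $\inf_{\eta\ge\theta_{a+1}}g_U(\eta)/w(\eta)>0$.

This property is invariant under positive scaling. The function $g_U$ vanishes on $(-\infty,\theta_a]$, and under (i) it is a positive multiple of $(\eta-\theta_a)^d$ on $I_a$. Hence an improving $U$ has $g_U>0$ on $(\theta_a,\infty)$.

To an improving $U$ we attach a step length $\varepsilon_0$. If $a=K$, let $\varepsilon_0=1$. Otherwise let $\Delta=(\theta_{a+1}-\theta_a)/2$, let $\gamma>0$ be any lower bound for $g_U/w$ on $[\theta_a+\Delta,\infty)$, and put
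$$
\varepsilon_0=\min\Big\{1,\ \frac{\min(1,\Delta)}{\max_i|U_i|},\ \frac{\gamma}{d\,EU^2}\Big\}. \tag{2}
$$

**Proposition 1** *If $X\succ_N Y$, then $X-Y$ is improving. If $U$ is improving, then $Y+\varepsilon U\succ_N Y$ for all $\varepsilon\in(0,\varepsilon_0]$. Consequently, $Y$ is dominated within $\mathcal V$ if and only if $\mathcal V-Y$ contains an improving r.v.*

*Proof* Let $X\succ_N Y$, $U=X-Y\neq0$ and $\psi(t)=t_+^{d+1}$. By convexity of $\psi$,
$$
R_i(\eta):=\psi(\eta-X_i)-\psi(\eta-Y_i)+\psi'(\eta-Y_i)U_i\ge0 .
$$
Inequality (1) can be written as
$$
(d+1)\,g_U(\eta)\ge\sum_i p_iR_i(\eta). \tag{3}
$$
At $\eta=\theta_a$ the left side is zero, while $R_i(\theta_a)=(-U_i)_+^{d+1}$ if $Y_i=\theta_a$. This proves (i).

Now fix $i$ with $Y_i=\theta_a$ and $U_i\neq0$. Since $\psi$ is strictly convex on $(0,\infty)$, we have $R_i(\eta)>0$ for $\eta>\theta_a$. Also,
$$
R_i(\eta)/w(\eta)\to\tfrac12 d(d+1)U_i^2>0\qquad\text{as }\eta\to\infty .
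$$
So, if $a<K$, the continuous function $R_i/w$ is bounded away from zero on $[\theta_{a+1},\infty)$, and (3) gives (ii).

Conversely, let $U$ be improving and $X=Y+\varepsilon U$. If $a=K$, then $U\ge0$ and $U\ne0$, so $X\succ_N Y$. Suppose $a<K$.

First let $\eta\le\theta_a+\Delta$. If $Y_i\le\theta_a$, then $X_i\ge Y_i$. If $Y_i>\theta_a$, then both $X_i$ and $Y_i$ are at least $\eta$, by (2). Thus (1) holds scenario by scenario.

Next let $\eta\ge\theta_a+\Delta$. By (2), both $\eta-X_i$ and $\eta-Y_i$ are at most $1+\eta-\theta_1$. To the left of this point, $\psi'$ is Lipschitz with constant $d(d+1)w(\eta)$. Taylor's formula gives
$$
E\psi(\eta-Y)-E\psi(\eta-X)\ \ge\ (d+1)\,\varepsilon\,w(\eta)\Big(\gamma-\frac{d\,\varepsilon}{2}EU^2\Big)>0 .
$$
Hence $X\succ_N Y$. The last assertion follows because $\mathcal V$ is convex and $\varepsilon_0\le1$. □

Conditions (i) and (ii) involve a strict inequality and an unknown index $a$. The following convex program removes both:
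$$
\begin{aligned}
\max_{U,\,z}\quad & g_U(\theta_K+1)\\
\text{s.t.}\quad & g_U(\eta)\ge z_k\,w(\eta)\quad\text{for all }\eta\in I_k, && k=1,\dots,K,\\
& z_k\ge\sum_{i:\,Y_i<\theta_k}U_i^2+\sum_{i:\,Y_i=\theta_k}(-U_i)_+^2, && k=1,\dots,K,\\
& U\in\mathcal V-Y .
\end{aligned}\tag{4}
$$

**Theorem 1** *Let $N\ge3$. The optimal value of (4) is attained, and it is positive if and only if $Y$ is NSD-dominated within $\mathcal V$. In that case every optimal $U$ is improving, and $Y+\varepsilon_0U\in\mathcal V$ dominates $Y$.*

*Program (4) can be written as a semidefinite program with $O(N^2T)+n$ variables, $O(NT)$ linear constraints besides $x\ge0$, and at most $4T$ blocks of order at most $\max\{2,\lfloor N/2\rfloor\}$. For $N\le5$ this is a second-order cone program.*

*Proof* We may take each $z_k$ equal to its lower bound. The feasible $U$ therefore form a compact set, which contains $0$.

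Let $U\ne0$ be feasible. Since $g_U(\theta_a)=0$, the first constraint gives $z_a\le0$, and the second then gives (i). For $k>a$, the second constraint gives $z_k>0$, and the first then gives (ii). So $U$ is improving. Moreover, $g_U/w$ increases on $I_a$, so for $a<K$ one may use in (2)
$$
\gamma=\min\big\{g_U(\theta_a+\Delta)/w(\theta_a+\Delta),\ z_{a+1},\dots,z_K\big\}.
$$

Conversely, let $U\in\mathcal V-Y$ be improving, and consider $\lambda U$ with $\lambda\in(0,1]$. For $k\le a$ the constraints hold with $z_k=0$. For $k>a$ take $z_k=\lambda^2\sum_iU_i^2$. Since $g_{\lambda U}\ge\lambda\gamma w$ on $I_k$, the constraints hold for small $\lambda$. The objective value $\lambda g_U(\theta_K+1)$ is positive. Proposition 1 now gives the first part of the theorem.

For the second part, introduce variables $v_i\le U_i$, $s_i\ge U_i^2$ and $t_i\ge v_i^2$. Replace $U_i^2$ by $s_i$ and $(-U_i)_+^2$ by $t_i$ in (4). This uses $2T$ blocks of order two.

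By the Markov–Lukács theorem (see [15]), a polynomial of degree at most $d$ is nonnegative on $[\alpha,\beta]$ if and only if it equals
$$
\sigma_0+(\eta-\alpha)(\beta-\eta)\sigma_1\quad(d\text{ even}),\qquad(\eta-\alpha)\sigma_0+(\beta-\eta)\sigma_1\quad(d\text{ odd}).
$$
On $[\alpha,\infty)$ the corresponding form is $\sigma_0+(\eta-\alpha)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares, and each summand has degree at most $d$. Each $\sigma_l$ is thus given by a positive semidefinite Gram matrix of order at most $\lfloor d/2\rfloor+1=\lfloor N/2\rfloor$. Applied to $g_U-z_kw$ on $I_k$, this uses two blocks and $d+1$ equations for each $k$. Finally, a block of order two is a second-order cone constraint. □

For $N=3$ we have $w=1$, and $g_U$ is piecewise linear with slope $EU$ on $I_K$. Write $g_k=g_U(\theta_k)$, so that $g_1=0$. For $\delta>0$ consider the linear program
$$
\begin{aligned}
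\max_{x,\,v}\quad & g_K+EU\\
\text{s.t.}\quad & g_k\ge\delta\Big(g_{k-1}-\sum_{i:\,Y_i=\theta_k}p_iv_i\Big),\qquad k=2,\dots,K,\\
& U_i\ge0\ \text{ if }Y_i=\theta_1,\qquad v_i\le U_i,\ \ v_i\le0\ \text{ if }Y_i>\theta_1,\\
& EU\ge0,\qquad \sum_jx_j=1,\qquad x\ge0,
\end{aligned}\tag{5}
$$
where $U_i$ abbreviates $\sum_j(r_{ij}-Y_i)x_j$. It has at most $T+n$ variables. If sign restrictions on variables are not counted, as in [11], it has at most $2T+1$ constraints.

**Theorem 2** *Let $N=3$.*

*(a) For any $\delta>0$, a feasible point of (5) with positive objective value gives an improving $U$, and hence a dominating portfolio $Y+\varepsilon_0U$.*

*(b) If $Y$ is dominated within $\mathcal V$, then (5) has positive value for all sufficiently small $\delta>0$. If all $p_i$, $r_{ij}$ and $Y_i$ are multiples of $1/H$ in $[-1,1]$, for a positive integer $H$, then every positive $\delta\le(8nH^3)^{-(n+1)}$ is small enough.*

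*In particular, for rational data, efficiency is decided and a dominating portfolio is found in polynomial time.*

*Proof* (a) Here $U\ne0$. If $a=1$, condition (i) is a constraint. If $a>1$, then $g_a=g_{a-1}=0$ forces $v_i=0$ whenever $Y_i=\theta_a$, and (i) follows. If $a<K$, then (i) gives $g_{a+1}>0$, and $g_k\ge\delta g_{k-1}$ gives $g_k>0$ for all $k>a$. Together with $EU\ge0$, this is (ii). One may take $\gamma=\min\{g_{a+1}/2,g_{a+2},\dots,g_K\}$.

(b) Take an improving $U\in\mathcal V-Y$ and put $v_i=\min(U_i,0)$. Then $EU\ge0$, and the objective equals $g_U(\theta_K+1)>0$. For $k\le a$ both sides of the first constraint vanish, and for $k>a$ its left side is positive. So this point is feasible for small $\delta$.

For the explicit bound, keep this index $a$. Let $W$ be the polytope of all $x$ in the simplex such that
$$
U_i=0\ \ (Y_i<\theta_a),\qquad U_i\ge0\ \ (Y_i=\theta_a),\qquad g_k\ge0\ \ (k>a),\qquad EU\ge0 .
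$$
After multiplication by $H^3$, these constraints have integer coefficients of absolute value at most $C=4H^3$. By Cramer's rule, the coordinates of each vertex of $W$ have a common denominator at most $(nC)^n$.

Choose at most $n$ vertices that span the affine hull of $W$, and let $\bar x$ be their average. The objective and the functions $g_k$, $k>a$, are nonnegative on $W$ and not identically zero. Each is therefore positive at one of the chosen vertices. Hence at $\bar x$ the objective is positive, and
$$
g_k\ge\frac{1}{nH^3(nC)^n}=4(nC)^{-(n+1)}\ge6\delta,\qquad k>a .
$$
With $v_i=\min(U_i,0)$, the bracket in (5) is at most $4+2$ for $k>a$ and vanishes for $k\le a$. So $\bar x$ is feasible.

Rational data can be brought to the stated form by scaling the returns, and $(8nH^3)^{-(n+1)}$ then has polynomially many bits. □

*Example 1* Take $N=3$, three equiprobable scenarios and two assets, with returns in percent. Let $Y=r_2=(0,1,2)$ and $r_1=(2,-2,3)$, so that $U=x_1(2,-3,1)$. For $x_1>0$ the returns in the first two scenarios sum to less than $1$, so $Y$ is SSD-efficient. After eliminating $v$, program (5) becomes
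$$
\max\ \tfrac13x_1\quad\text{s.t.}\quad \tfrac23x_1\ge\delta x_1,\quad \tfrac13x_1\ge\tfrac23\delta x_1,\quad 0\le x_1\le1 .
$$
For $\delta\le1/2$ the solution is $x_1=1$. Then $\Delta=1/2$, $\gamma=1/3$ and $\varepsilon_0=1/14$. The portfolio with weights $(1/14,13/14)$ dominates $Y$ in the third order.

Now let $r_1=(1,-1,4)$ instead. Then $g_2=x_1/3$, $g_3=0$ and $EU=x_1/3$. Every $\delta>0$ forces $x_1=0$, so $Y$ is efficient. Indeed, $E(2-X)_+^2=5(1+x_1^2)/3$ for $X=Y+U$. Yet $g_U\ge0$ everywhere, and with $\delta=0$ the program would wrongly report that $Y$ is dominated.

Table 1 places the two programs among the methods discussed above.

**Table 1** Comparison of methods

| Method | Order | Program | Dominating portfolio |
|---|---|---|---|
| Grechuk [11] | 2 | linear, at most $(2T+1)\times(T+n)$ | whenever one exists |
| Post and Kopa [18] | any | linear | no |
| Post and Kopa [19] | 3 | quadratically constrained | under a sufficient condition |
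| Program (5), $\delta$ small | 3 | linear, at most $(2T+1)\times(T+n)$ | whenever one exists |
| Program (4) | 3, 4, 5 | second-order cone, size $O(T+n)$ | whenever one exists |
| Program (4) | $\ge6$ | semidefinite, size $O(N^2T+n)$ | whenever one exists |

## 3 Limits of linear programming tests

Fix $N$, $p$ and $Y$. In this section a *program* consists of a set $Q$ of pairs $(X,\xi)$, defined by linear equations and finitely many linear matrix inequalities (blocks), and an affine objective $\varphi(X,\xi)$. Here $\xi$ is any finite vector of auxiliary variables. The value of the program on $\mathcal V$ is
$$
\sup\{\varphi(X,\xi)\mid (X,\xi)\in Q,\ X\in\mathcal V\}. \tag{6}
$$
Both $Q$ and $\varphi$ may depend on $N$, $p$ and $Y$ in any way, but not on the assets. A program is *linear* if all its blocks have order one.

To allow for a parameter such as $\delta$, we call a sequence of programs a *test* if, for every $\mathcal V\ni Y$:

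- a positive value of any member implies that $Y$ is dominated;
- if $Y$ is dominated, all but finitely many members have positive value.

The program of [11] and program (4) are tests as constant sequences. Program (5) with $\delta=1,\frac12,\frac13,\dots$ is also a test.

We call a linear combination of the functions $(\eta-\theta_k)_+^d$ a *spline*. Every spline is $g_U$ for a unique $U$ that is constant on the level sets of $Y$. This $U$ is improving if the spline vanishes on some $(-\infty,\theta_a]$, is positive on $(\theta_a,\infty)$, and has degree exactly $d$ on $I_K$. We need two classical facts [4].

- **(S1)** For any $d+1$ distinct numbers $t$, the polynomials $(\eta-t)^d$ form a basis of the polynomials of degree at most $d$.
- **(S2)** For $t_0<\dots<t_{d+1}$, some combination of the functions $(\eta-t_l)_+^d$, called the B-spline, is positive on $(t_0,t_{d+1})$ and zero elsewhere.

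**Theorem 3** *Let $Y$ take at least $N$ values. The following hold even if only markets with two assets are considered.*

*(a) For $N\ge4$, there is no test whose members have a bounded number of blocks, all of order less than $\lfloor N/2\rfloor$. In particular, no test consists of linear programs of bounded size.*

*(b) For $N=3$, no single linear program is a test. Thus a parameter as in (5) cannot be avoided.*

The proof of (a) combines Proposition 1 with conic factorization [10], rescaling of the factors (cf. [5]), and the Ramsey argument of Averkov [3], which builds on Fawzi [7].

*Proof* (a) Put $q=\lfloor N/2\rfloor-1$, so that $2\le 2q\le d$. Suppose that each member of a test has at most $L$ blocks of order at most $q$. By Ramsey's theorem, choose a finite set $S\subset(\theta_K,\infty)$ with the following property: for every colouring of its $q$-subsets by $(q+1)^{L+2}$ colours, some $(q+1)$-subset has all its $q$-subsets of one colour.

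For a $q$-subset $A\subset S$ and $\tau\ge0$, let
$$
f_{A,\tau}(\eta)=\prod_{\alpha\in A}(\eta-\alpha)^2+\tau(1+\eta-\theta_K)^d .
$$
Fix $\tau>0$. By (S1), some spline with knots $\theta_{K-d},\dots,\theta_K$ equals $f_{A,\tau}$ on $I_K$. It vanishes up to $\theta_{K-d}$ and is positive near $\theta_K$. Adding a large multiple of the B-spline on $\theta_{K-d-1},\dots,\theta_K$ makes it positive on $(\theta_{K-d-1},\infty)$. We obtain an improving $U_A$ with $g_{U_A}=f_{A,\tau}$ on $I_K$.

Some member $(Q,\varphi)$ has positive value on all the finitely many segments $[Y,Y+U_A]$. So $\varphi>0$ at certain points $(Y+\lambda_AU_A,\xi_A)\in Q$. Here $\lambda_A>0$, because $Y$ is efficient in $\{Y\}$.

If $(X,\xi)\in Q$ and $\varphi(X,\xi)>0$, then $Y$ is dominated in $[Y,X]$, so $g_{X-Y}\ge0$ by Proposition 1. By convexity and continuity, this remains true on $Q'=Q\cap\{\varphi\ge0\}$.

Restrict to the affine hull of $Q'$, and compress each block to its range at a relative interior point of $Q'$. Slater's condition then holds. Semidefinite duality gives, for each $s\in S$, matrices $G_l(s)\succeq0$ such that
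$$
g_{X-Y}(s)=\sum_{l=1}^{L+2}\langle M_l(X,\xi),G_l(s)\rangle\qquad\text{on }Q'.
$$
Here the $M_l$ are the blocks, the function $\varphi$ and the constant $1$, padded with zeros to order $q$. Evaluating at the points above and dividing by $\lambda_A$, we get
$$
f_{A,\tau}(s)=\sum_l\langle F_l(A),G_l(s)\rangle,\qquad F_l(A)\succeq0 . \tag{7}
$$

Let $P_l=(\sum_{s\in S}G_l(s))^{1/2}$, with pseudoinverse $P_l^\dagger$. Replace $F_l(A)$ by $P_lF_l(A)P_l$ and $G_l(s)$ by $P_l^\dagger G_l(s)P_l^\dagger$. This preserves (7) and ensures that $G_l(s)\preceq I$ and $\operatorname{tr}F_l(A)\le\sum_sf_{A,\tau}(s)$. Letting $\tau\to0$ along a subsequence, we obtain a factorization (7) with $\tau=0$.

For $A\subset S$, let $E_l(A)$ be the sum of the ranges of $G_l(\alpha)$, $\alpha\in A$. Colour each $q$-subset $A$ by $(\dim E_l(A))_l$, and take a monochromatic $(q+1)$-subset $W$. Since $\dim E_l(W)\le q$, we have $E_l(W)=E_l(A)$ for some $q$-subset $A\subset W$. By equality of dimensions, the same holds for every $q$-subset of $W$.

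Take $s\in W$ and $A=W\setminus\{s\}$. As $f_{A,0}$ vanishes on $A$, (7) shows that $F_l(A)$ vanishes on $E_l(A)=E_l(W)$ for every $l$. Hence $f_{A,0}(s)=0$, which is false.

(b) Suppose that one linear program is a test. With $U=X-Y$, write its constraints as $D(U,\xi)\le b$ and its objective as $c\cdot(U,\xi)+c_0$. Consider the polyhedral cone
$$
\{(U,\xi,\lambda)\mid D(U,\xi)\le\lambda b,\ \ \lambda\ge0,\ \ c\cdot(U,\xi)+\lambda c_0\ge0\}.
$$
By Proposition 1, $U$ is improving if and only if it lifts to a point of this cone where the last two inequalities are strict. The projection of the cone to $U$ is closed. Adding lifts shows that $U^1+U^2$ is improving whenever $U^1$ is improving and $U^2$ is a limit of improving r.v.s.

Let $g_{U^1}=(\eta-\theta_K)_+$, and let $g_{U^2}$ be the B-spline $B$ on $\theta_{K-2},\theta_{K-1},\theta_K$. Then $U^1$ is improving, and so are the r.v.s with splines $B+\tau(\eta-\theta_{K-2})_+$, $\tau>0$, which tend to $U^2$. But $U^1+U^2$ has $a=K-2$ and $g_{U^1+U^2}(\theta_K)=0$, so it is not improving. □

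One might hope to avoid Theorem 3(a) by letting all coefficients depend on the assets. The next statement makes no assumption on the form of the test.

**Proposition 2** *For each fixed $N\ge4$, the following problem reduces in polynomial time to deciding whether a portfolio is NSD-dominated: given rational symmetric $2\times2$ matrices $M_{lj}$, is there $y\ge0$ such that $\sum_jy_jM_{lj}$ is positive definite for every $l$?*

*Proof* A symmetric $2\times2$ matrix is positive definite if and only if its quadratic form is positive at $(t,\pm(1-t))$ for all $t\in[0,1]$. So the question is whether certain quadratics $f_1,\dots,f_L$ in $t$, with coefficients linear in $y\ge0$, can all be positive on $[0,1]$. Add $f_0=\sum_jy_j$ and $f_{L+1}=(1+t)^d\sum_jy_j$.

Put $c_l=l(d+2)$, and let $Y$ be uniform on the integers from $-d-1$ to $c_{L+1}$. Apply (S1) successively to the knots $c_l-d,\dots,c_l$, for $l=0,\dots,L+1$. This gives a spline $h_y$, linear in $y$, that vanishes for $\eta\le-d$, equals $f_l(\eta-c_l)$ on $[c_l,c_l+1]$ for $l\le L$, and equals $f_{L+1}(\eta-c_{L+1})$ on $[c_{L+1},\infty)$. Let $B_l$ be the B-spline on $c_l-d-1,\dots,c_l$.

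Take as assets $Y$ and the r.v.s $Y+U$, where $g_U$ runs through the $h_{e_j}$ and the $B_l$, and $e_j$ denotes a unit vector. Up to positive scaling, the elements of $\mathcal V-Y$ have splines
$$
g=h_y+\sum_l\beta_lB_l,\qquad y,\beta\ge0 .
$$
If such an element is improving, then $g>0$ for large $\eta$, so $y\ne0$. Then $g(0)>0$, so $g>0$ on $[0,\infty)$, and every $f_l$ is positive on $[0,1]$. Conversely, if every $f_l$ is positive on $[0,1]$, large $\beta_l$ make $g$ positive on $(-d-1,\infty)$, and the element is improving. Proposition 1 completes the proof. □

This problem includes deciding whether $\sum_l\sqrt{a_l}>b$ for positive integers $a_l$ and $b$. To see this, use the matrices $\left(\begin{smallmatrix}y_0&y_l\\y_l&a_ly_0\end{smallmatrix}\right)$ and $(\sum_{l\ge1}y_l-by_0)I$. Any exact linear programming test for some $N\ge4$ that can be constructed in polynomial time would therefore solve the sum-of-square-roots problem (see [2]) in polynomial time.

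We turn to the second question of [11]. The hypothesis below allows a final step from $Y$ towards the solution, as in [11] and Section 2. The counting of faces and the use of sorting networks follow Goemans [9]. His lower bound concerns formulations of one given polytope, whereas here the feasible set and the objective are arbitrary.

**Theorem 4** *(a) Let $N\ge2$, and let $p$ and $Y$ be arbitrary. Suppose that a linear program (6) has an optimal solution for every $\mathcal V\ni Y$ with at most three assets, and that for each optimal solution the segment $[Y,X]$ contains an NSD-efficient portfolio. Then $Q$ has at least $\log_2T!$ inequalities, including bounds on variables. In particular, the program cannot have $O(T+n)$ variables and constraints.*

*(b) For $N=2$ and equiprobable scenarios, there is a linear program (6) with $O(T\log T+n)$ variables and constraints that decides efficiency. Its optimal portfolios are all efficient, and they dominate $Y$ whenever $Y$ is dominated.*

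*Proof* (a) Let $f(X)=\sup\{\varphi(X,\xi)\mid(X,\xi)\in Q\}$. For a permutation $\sigma$ of $\{1,\dots,T\}$, put $Z^\sigma_i=\theta_K+\sigma(i)$. The only efficient point of $[Y,Z^\sigma]$ is $Z^\sigma$. Hence $f(Z^\sigma)$ is finite and is attained at some $\xi^\sigma$.

For $\sigma(i)<\sigma(j)$, let $Z'=Z^\sigma+p_je_i-p_ie_j$ and $\mathcal V=\operatorname{conv}\{Y,Z^\sigma,Z'\}$. A point of this triangle off the side $[Z^\sigma,Z']$ lies strictly below a point of that side in every scenario. Along the side, for $u\in\mathcal U_N$ and $0\le t<1$,
$$
\frac{d}{dt}Eu\big(Z^\sigma+t(Z'-Z^\sigma)\big)=p_ip_j\big[u'(Z^\sigma_i+tp_j)-u'(Z^\sigma_j-tp_i)\big]\ge0,
$$
with strict inequality for $u(x)=-e^{-x}$. So only the vertex $Z'$ can be efficient. Every optimal solution must have $X=Z'$, and therefore $f(Z')>f(Z^\sigma)$.

By linear programming duality there is a vector $h$ such that
$$
\varphi(X,\xi)\le f(Z^\sigma)+h\cdot(X-Z^\sigma)\qquad\text{on }Q. \tag{8}
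$$
Any such $h$ satisfies $h\cdot(Z'-Z^\sigma)>0$. That is, $h_i/p_i>h_j/p_j$ whenever $\sigma(i)<\sigma(j)$, so $h$ determines $\sigma$.

Suppose that the same inequalities of $Q$ are tight at $(Z^\sigma,\xi^\sigma)$ and at $(Z^\pi,\xi^\pi)$. These points then lie in the relative interior of one face. Since (8) is tight at the first point, it is tight at the second. So $h$ also satisfies (8) with $\pi$ in place of $\sigma$, and $\pi=\sigma$. Thus there are at least $T!$ distinct sets of tight inequalities, which proves the bound.

(b) Let $\Lambda_t(X)$ be the sum of the $t$ smallest coordinates of $X$. For equal probabilities, $X\succ_2Y$ means that $\Lambda_t(X)\ge\Lambda_t(Y)$ for all $t$, strictly for some $t$; see [11, Eq. (2)].

Feed $X$ into a sorting network with $O(T\log T)$ comparators [1]. For a comparator with inputs $\alpha,\beta$, lower output $\alpha'$ and upper output $\beta'$, impose
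$$
\alpha'\le\alpha,\qquad \alpha'\le\beta,\qquad \alpha'+\beta'=\alpha+\beta .
$$
Let $o_1,\dots,o_T$ be the final outputs. True sorting is feasible and gives $o_1+\dots+o_t=\Lambda_t(X)$.

Every feasible choice has $o_1+\dots+o_t\le\Lambda_t(X)$. To see this, mark the $t$ smallest inputs and pass the marks through the network, sending a lone mark at a comparator to the lower output. The sum of the marked values never increases. Since the network sorts zero–one sequences, the marks end at $o_1,\dots,o_t$.

Now maximize $\sum_t(o_1+\dots+o_t-\Lambda_t(Y))$ over $X\in\mathcal V$, requiring each summand to be nonnegative. This is the same as maximizing $\sum_t(\Lambda_t(X)-\Lambda_t(Y))$ subject to $\Lambda_t(X)\ge\Lambda_t(Y)$ for all $t$. The value is positive exactly when $Y$ is dominated, and an optimal $X$ then dominates $Y$. A portfolio dominating an optimal $X$ would be feasible with a larger value, so $X$ is efficient. □

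## 4 Conclusions and future research

For every fixed order, one convex program of size $O(T+n)$ decides NSD-efficiency exactly, and an explicit step turns its solution into a dominating portfolio. Linear programming suffices for the third order, with a small parameter, and second-order cone programming suffices up to the fifth. For tests of the form (6) and of bounded size, neither range can be extended. Within that form, a linear program of size $O(T+n)$ cannot guarantee an efficient output at any order $N\ge2$.

The results have two practical limitations. The portfolio returned in Section 2 need not be efficient. Also, the worst-case value of $\delta$ in Theorem 2 calls for exact arithmetic, although a positive value of (5) is conclusive for every $\delta>0$.

We have not determined whether the bound of Theorem 4(a) is attained for arbitrary probabilities. Nor does that bound cover a sequence of small programs, each built from the solutions of the previous ones. It would be useful to know how many such rounds are needed to reach an efficient dominating portfolio.

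## References

1. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
2. Allender, E., Bürgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. **38**, 1987–2006 (2009)
3. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
4. de Boor, C.: A Practical Guide to Splines, revised edn. Springer, New York (2001)
5. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
6. Fang, Y., Post, T.: Higher-degree stochastic dominance optimality and efficiency. Eur. J. Oper. Res. **261**, 984–993 (2017)
7. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
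8. Fishburn, P.C.: Continua of stochastic dominance relations for unbounded probability distributions. J. Math. Econ. **7**, 271–285 (1980)
9. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
10. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
11. Grechuk, B.: A simple SSD-efficiency test. Optim. Lett. **8**, 2135–2143 (2014)
12. Kopa, M., Post, T.: A general test for SSD portfolio efficiency. OR Spectrum **37**, 703–734 (2015)
13. Lakshmanan, R., Pichler, A., Kopa, M.: Higher-order stochastic dominance constraints in optimization. arXiv:2501.14565 (2025)
14. Luedtke, J.: New formulations for optimization under stochastic dominance constraints. SIAM J. Optim. **19**, 1433–1450 (2008)
15. Nesterov, Y.: Squared functional systems and optimization problems. In: High Performance Optimization, pp. 405–440. Kluwer, Dordrecht (2000)
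16. Post, T.: Empirical tests for stochastic dominance efficiency. J. Finance **58**, 1905–1932 (2003)
17. Post, T.: On the dual test for SSD efficiency with an application to momentum investment strategies. Eur. J. Oper. Res. **185**, 1564–1573 (2008)
18. Post, T., Kopa, M.: General linear formulations of stochastic dominance criteria. Eur. J. Oper. Res. **230**, 321–332 (2013)
19. Post, T., Kopa, M.: Portfolio choice based on third-degree stochastic dominance. Manage. Sci. **63**, 3381–3392 (2017)
20. Williamson, R.E.: Multiply monotone functions and their Laplace transforms. Duke Math. J. **23**, 189–207 (1956)
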